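\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\def\R{{\mathbb R}}
\def\cE{{\cal E}}
\def\cU{{\cal U}}
\def\cI{{\cal I}}
\def\sgn{\mathop{\rm sgn}\nolimits}
\def\osc{\mathop{\rm osc}\nolimits}

\title{Efficient bandwidth-free estimation of the speed measure of a scalar diffusion with measurable, uniformly elliptic volatility}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
A scalar diffusion is observed at $N$ equidistant times in $[0,1]$. Its volatility $g$, the squared diffusion coefficient, is assumed only to be measurable and bounded away from zero and infinity. Its drift is unknown and bounded.
We give a closed-form recursive estimator of the speed measure $dx/g(x)$ which has no bandwidth.
On intervals where the local time of the path is bounded below, the estimator converges at the rate $N^{-1/2}$ uniformly over this class, and for each $g$ it satisfies a functional central limit theorem.
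Overfitting causes a bias of the same order, which is removed by a term with the universal coefficient $-\zeta(1/2)$. The estimator then attains the information bound of the model with known zero drift.
From states inside such intervals, the fitted diffusion forecasts the average volatility under the driftless dynamics at the minimax rate $N^{-1/2}t^{-1/4}$, for all horizons $N^{-2}\le t\le N^{-\alpha}$ with $\alpha>0$ fixed. It also gives a consistent filter for the spot volatility.
Among the integrals $\int\varphi(g(x))dx$ with continuous $\varphi$, only those with $\varphi$ affine in $1/g$ can be estimated uniformly consistently.
\end{abstract}

\section{Introduction}
A diffusion model of a price or an interest rate requires a volatility function $g$, and theory rarely says what it should be. The usual remedy is to smooth the squared increments against the level of the process; see Florens-Zmirou (1993), Jacod (2000), Bandi and Phillips (2003) and Fan and Zhang (2003). A\"{\i}t-Sahalia (1996) combines a parametric drift with a kernel estimate of the stationary density. These methods replace a functional form by a smoothness assumption and a bandwidth.

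The optimality theory has the same character. Hoffmann (1999) finds the rate $N^{-s/(2s+1)}$ for sufficiently regular volatilities of smoothness $s$ from high frequency data, and Gobet et al (2004) treat low frequency data. Chorowski (2018) constructs an estimator that is optimal at both frequencies when $g$ has a square integrable derivative. Ella-Mintsa (2025) gives further minimax results. The theory for discontinuous volatilities that we know of is parametric. Lejay and Pigato (2018) estimate the two values of a volatility with one jump, and Brutsche and Rohde (2025) estimate the location of the jump.

Shoji (2006) asks for more. He looks for a recursive method that acts as a local fit with infinitesimal bandwidth, tracks $g(X_t)$ consistently, and does not overfit in forecasting. His filter does not achieve this in general. Its gain is asymptotically an affine function of $X_t$, while It\^o's formula requires the gain $g'(X_t)$, so it can follow only a quadratic $g$. (The proof of his Theorem 2 leaves out the jumps of the auxiliary process, which is reset at each observation.) His question remains: can the bandwidth be set to zero, and what is lost by doing so?

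This paper shows that it can, and that to first order nothing is lost, provided the object estimated is the speed measure $m(dx)=dx/g(x)$. We assume that $g$ is measurable and bounded away from zero and infinity, and that the drift is bounded. The estimator puts one atom at each observation. Where the local time of the path is bounded below, it has the three basic properties of an empirical distribution function: a root-$N$ bound uniform over the model, a Donsker theorem, and efficiency. As far as we know, no uniform rate of convergence was previously available for this model. The Donsker theorems of van der Vaart and van Zanten (2005) also concern a speed measure, but as the invariant law of an ergodic diffusion observed continuously over a long period.

The estimate is itself the speed measure of a Markov process, so it can be used for forecasting without any smoothing. For the driftless dynamics, and from states where the local time is bounded below, the forecasts of integrated volatility are rate optimal at all horizons from $N^{-2}$ to $N^{-\alpha}$, for any fixed $\alpha>0$. This includes horizons far shorter than the sampling interval. The one-step forecast is a consistent bandwidth-free filter for $g(X_t)$.

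Several tools are borrowed. The estimator has the form of the Nelson--Aalen estimator (Aalen, 1978), with a discrete local time in place of the number at risk. Discrete local times are studied by Jacod (1998) and Perkowski and Pr\"omel (2015), among others. The proofs use the martingale approximation of Gordin and Lif\v{s}ic (1978) and the second order expansion of rough path theory (Lyons, 1998; Gubinelli, 2004), which we apply in the state variable. The bias is analogous to the area corrections in Deuschel et al (2021).

Section 2 defines the estimator. Section 3 gives its rate, limit law and efficiency. Section 4 treats forecasts, the filter and lower bounds, and Section 5 concludes. The proofs are in the appendix.

\section{Model and estimator}
Let $X$ solve
\begin{equation}\label{SDE}
dX_t=\mu(X_t)dt+\sigma(X_t)dB_t,\qquad X_0=x_0,\qquad \sigma=\sqrt g .
\end{equation}
Fix $\Lambda>1$ and let $\Theta$ be the set of all pairs $(\mu,g)$ of Borel functions with
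\[
|\mu|\le\Lambda,\qquad \Lambda^{-1}\le g\le\Lambda .
\]
For each pair, (\ref{SDE}) has a weak solution, unique in law; see Karatzas and Shreve (1991), Section 5.5. We observe $x_k=X_{k\Delta}$ for $0\le k\le N$, where $\Delta=1/N$. The estimator does not use $\Lambda$ or $\mu$.

Let $L(z)$ be the local time at level $z$ and time 1,
\[
L(z)=|X_1-z|-|x_0-z|-\int_0^1\sgn(X_t-z)dX_t ,
\]
where $\sgn 0=1$. It is continuous in $z$. With $m(dz)=dz/g(z)$, the occupation formula is
\begin{equation}\label{occ}
\int_0^1\phi(X_t)dt=\int\phi L\,dm .
\end{equation}
So $m$ is the occupation measure divided by $L$, and both of these can be estimated without smoothing. For the occupation measure we take $\Delta\sum_k\delta_{x_k}$. For $L$, put
\[
\ell(x,y;z)=|y-z|-|x-z|-\sgn(x-z)(y-x)=
\begin{cases}2(y-z)_+,&x<z,\\ 2(z-y)_+,&x\ge z,\end{cases}
\]
and
\begin{equation}\label{Lhat}
\hat L(z)=\sum_{k=1}^N\ell(x_{k-1},x_k;z).
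\end{equation}
Since $\int\ell(x,y;z)dz=(y-x)^2$, the function $\hat L$ spreads each squared increment over the levels that it crosses. For $c>0$ define
\begin{equation}\label{mhat}
\hat m=\Delta\sum_{k=1}^N\frac{\delta_{x_k}}{\hat L(x_k)+c\,|x_k-x_{k-1}|}.
\end{equation}
We keep $c$ general to show its effect. Theorem \ref{th:clt} fixes its value, for every model and every $N$, at
\[
c_*=-\zeta(1/2)=1.46035\ldots,
\]
where $\zeta$ is the Riemann zeta function. The same number occurs in the continuity correction for barrier options of Broadie et al (1997).

The estimator is recursive. A new observation adds one atom and increases the denominators of the atoms that the last step has crossed. It can also be computed in $O(N\log N)$ operations, by sorting the increments according to their starting levels and taking cumulative sums.

\section{Consistency and efficiency of the estimator}
We use the following conventions.
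\begin{enumerate}
\item {\em Distance}: For a signed measure $\nu$ and an interval $I$, $[\nu]_I$ is the supremum of $|\nu(I')|$ over the intervals $I'\subset I$. The length of $I$ is $|I|$.
\item {\em Visited states}: Nothing can be learned about $g$ at states that the path does not visit. So the bounds are stated on events where the local time is bounded below, and $E[\,\cdot\,;A]$ means $E[\,\cdot\,1_A]$. Lemma \ref{lm:limits} shows that $\hat L\to L$ locally uniformly in probability.
\item {\em Asymptotics}: $N\to\infty$ with the time span fixed. Stable convergence is with respect to the $\sigma$-algebra of $X$, and $W$ is a Brownian motion indexed by $\R$ and independent of $X$.
\end{enumerate}

The first result is an inequality of Dvoretzky--Kiefer--Wolfowitz type, in moment form.

\begin{theorem}\label{th:rate}
Let $\kappa>0$ and $p\ge1$. There is a constant $C=C(\Lambda,c,\kappa,p)$ such that for all $N$, all $x_0$, all $(\mu,g)\in\Theta$ and all intervals $I$ with $\Delta\le|I|\le1$,
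\[
E\Big[\,[\hat m-m]_I^p\ ;\ \inf_I\hat L\ge\kappa\Big]\le C\left(\frac{|I|}{N}\right)^{p/2}.
\]
\end{theorem}
\noindent{\bf proof:} See the appendix.

\medskip
The relative error on $I$ is therefore of order $(N|I|)^{-1/2}$. It is small as soon as $|I|$ is large compared with $\Delta$, although one step of the process has length of order $\sqrt\Delta$.

When $\mu=0$ the model is invariant under Brownian scaling, so the theorem covers every sampling interval. If $N\Delta=T$, it gives the bound $C(|I|\sqrt T/N)^{p/2}$ on the event $\{\inf_I\hat L\ge\kappa\sqrt T\}$, for $\sqrt T/N\le|I|\le\sqrt T$.

\begin{theorem}\label{th:clt}
Fix $(\mu,g)\in\Theta$ and $J=[a,b]$. On the event $\{\min_JL>0\}$, the process $x\mapsto\sqrt N(\hat m-m)([a,x])$ converges stably in law, in the Skorokhod space on $J$, to the continuous process
\begin{equation}\label{limit}
x\mapsto\int_a^x\sqrt{\frac{2}{g(z)L(z)}}\,dW(z)+(c_*-c)\sqrt{\frac2\pi}\int_a^x\frac{dz}{\sigma(z)L(z)} .
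\end{equation}
\end{theorem}
\noindent{\bf proof:} See the appendix.

\medskip
The second term is the cost of overfitting. It arises because the same observations enter the numerator and the denominator of (\ref{mhat}), and it vanishes for every $g$ when $c=c_*$. In that case put $\hat v=2\int_Jd\hat m/\hat L$. On $\{\min_JL>0\}$, the statistic
\[
\sqrt{N/\hat v}\ \sup_{x\in J}|(\hat m-m)([a,x])|
\]
converges in law to $\sup_{0\le u\le1}|W(u)|$. This gives confidence bands, and tests of a given volatility function, with nothing to tune.

To judge efficiency we need local asymptotic mixed normality in the sense of Jeganathan (1982). For smooth coefficients it is known; see Gobet (2001). It holds for measurable ones as well.

\begin{theorem}\label{th:lamn}
Let $(0,g)\in\Theta$, let $\psi$ be a bounded Borel function, and put $g_N=g/(1+\psi/\sqrt N)$. Under $(0,g)$, the log-likelihood ratio of the observations for $(0,g_N)$ against $(0,g)$ equals
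\[
S_N(\psi)-\tfrac12\cI(\psi)+o_P(1),\qquad \cI(\psi)=\tfrac12\int\psi^2L\,dm .
\]
Here $S_N(\psi)$ is linear in $\psi$ and converges stably to $\int\psi\sqrt{L/(2g)}\,dW$, jointly with the convergence in theorem \ref{th:clt}.
\end{theorem}
\noindent{\bf proof:} See the appendix.

\medskip
The perturbation $\psi$ changes $m(I)$ by $N^{-1/2}\int_I\psi\,dm$. The information bound for $m(I)$ is thus
\[
\sup_\psi\frac{(\int_I\psi\,dm)^2}{\cI(\psi)}=2\int_I\frac{dm}{L},
\]
which is the conditional variance in (\ref{limit}). The conditional covariance of the two limits is $\int_I\psi\,dm$, so the estimator is regular by Le Cam's third lemma. With $c=c_*$ it is therefore efficient in the model with known zero drift, and its limit has the same form when the drift is unknown.

\section{Estimation of volatility}

\subsection{Estimation of integrated volatility out of sample}
Let $\beta$ be a Brownian motion started at $x$ and independent of the data. Write $\lambda_u(z)$ for its local time and $E'$ for expectation over $\beta$ alone. Put
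\[
A_u=\int\lambda_u\,dm,\qquad \tau_t=\inf\{u:A_u>t\}.
\]
Then $\beta_{\tau_t}$ is the diffusion with volatility $g$ and zero drift, the dynamics used for pricing, and $\tau_t=\int_0^tg(\beta_{\tau_s})ds$ is its integrated volatility. The fitted counterparts are
\[
\hat A_u=\int\lambda_u\,d\hat m,\qquad \hat\tau_t=\inf\{u:\hat A_u>t\}\wedge\hat\rho ,
\]
where $\hat\rho$ is the exit time of $\beta$ from $(\min_kx_k,\max_kx_k)$. The process $\beta_{\hat\tau_t}$ is a birth and death chain on the observed values, absorbed at the two extremes. It jumps from $v$ to a neighbor $v'$ at the rate $1/(2\hat m(\{v\})|v'-v|)$. Define
\[
V_t(x)=\frac{E'\tau_t}{t},\qquad
\hat V_t(x)=\frac{E'\hat\tau_t}{t}=\frac{E'(\beta_{\hat\tau_t}-x)^2}{t},\qquad
d_t(x)=\frac{E'|\hat\tau_t-\tau_t|}{t}.
\]
Thus $V_t(x)$ is the expected average volatility up to the horizon $t$. The loss $d_t(x)$ bounds $|\hat V_t(x)-V_t(x)|$ and the Wasserstein distance between the laws of $\hat\tau_t/t$ and $\tau_t/t$. By It\^o's formula, the fitted and true prices of a payoff $\phi$ with bounded second derivative differ by at most $\frac12\|\phi''\|_\infty\,t\,d_t(x)$.

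For $0<\kappa\le1/2$ let $\Omega(x)$ be the event that $\hat L\ge\kappa$ on $[x-\kappa,x+\kappa]$.

\begin{theorem}\label{th:forecast}
Let $\alpha>0$ and $p\ge1$. There is a constant $C=C(\Lambda,c,\kappa,p,\alpha)$ such that for all $N\ge1/\kappa$, all $(\mu,g)\in\Theta$, all $x$ and all $t\in[\Delta^2,\Delta^\alpha]$,
\[
E[d_t(x)^p;\Omega(x)]\le C\,(N\sqrt t)^{-p/2}.
\]
\end{theorem}
\noindent{\bf proof:} See the appendix.

\medskip
The same fitted process serves all these horizons. By Girsanov's theorem, the expected average volatility under the actual drift differs from $V_t(x)$ by $O(\sqrt t)$. So $\hat V_t(x)$ estimates it at the same rate when $t\le\Delta^{2/3}$.

\subsection{Estimation of the volatility process}
The one-step forecast at the current state is a filter for the spot volatility. Any fixed positive time can play the role of time 1.

\begin{theorem}\label{th:filter}
For every $(\mu,g)\in\Theta$ and $\epsilon>0$,
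\[
\hat V_\Delta(X_1)-V_\Delta(X_1)=O_P(N^{-1/4+\epsilon}),
\]
and $\hat V_\Delta(X_1)\to g(X_1)$ in probability.
\end{theorem}
\noindent{\bf proof:} See the appendix.

\medskip
By the usual stopping argument, theorem \ref{th:clt} and the consistency of the filter extend to a diffusion on an open interval which does not reach the boundary, if $\mu$, $g$ and $1/g$ are locally bounded there.

\subsection{Lower bounds}
The rates in theorems \ref{th:rate} and \ref{th:forecast} cannot be improved, and the choice of $1/g$ as the target is forced.

\begin{theorem}\label{th:lower}
Fix $x_0$ and $x$, and let $\kappa$ be small enough.

(i) There is $c_0>0$ such that for all large $N$, all $h\in[\Delta,\kappa]$ and every estimator $\hat\vartheta$,
\begin{eqnarray*}
\sup_\Theta E\big[|\hat\vartheta-m([x-h,x+h])|;\Omega(x)\big]&\ge&c_0(h/N)^{1/2},\\
\sup_\Theta E\big[|\hat\vartheta-V_{h^2}(x)|;\Omega(x)\big]&\ge&c_0(Nh)^{-1/2}.
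\end{eqnarray*}

(ii) Let $\varphi$ be continuous on $[\Lambda^{-1},\Lambda]$. There are estimators $\hat\vartheta_N$ such that
\[
\sup_\Theta\Pr\Big(\Big|\hat\vartheta_N-\int_{x-\kappa}^{x+\kappa}\varphi(g(z))dz\Big|>\epsilon,\ \Omega(x)\Big)\to0
\quad\hbox{for every }\epsilon>0
\]
if and only if $\varphi(v)=a_0+a_1/v$ for some constants $a_0$ and $a_1$.
\end{theorem}
\noindent{\bf proof:} See the appendix.

\medskip
In particular, no method estimates $\int g\,dx$ or the Lamperti transform $\int dx/\sigma$ uniformly over $\Theta$.

\section{Concluding remarks}
For a scalar diffusion with bounded drift and with volatility bounded away from zero and infinity, neither smoothness nor a bandwidth is needed to estimate the speed measure on the visited states. The estimator (\ref{mhat}) does so at the parametric rate, and one universal constant removes its overfitting bias. Its short-horizon forecasts of integrated volatility are rate optimal.

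The results assume a time-homogeneous Markov process observed without noise or jumps. Theorems \ref{th:rate} and \ref{th:forecast} are uniform over $\Theta$, whereas theorems \ref{th:clt}, \ref{th:lamn} and \ref{th:filter} concern a fixed $g$. We have not studied the finite sample performance numerically.

\section{Appendix for proofs}

By Girsanov's theorem, the law of $(X_t)_{t\le1}$ under $(\mu,g)$ has a density with respect to its law under $(0,g)$, and the second moment of this density is bounded in terms of $\Lambda$. Bounds on moments of all orders, convergence in probability and stable convergence carry over under such a change of measure. So we take $\mu=0$ from now on. We write $\|\cdot\|_p$ for the $L^p$ norm of a random variable. In the moment bounds, $C$ depends only on $\Lambda$, $c$, $\kappa$ and the orders of the moments.

Let $P_t(x,y)$ be the symmetric transition density with respect to the speed measure. We use two standard facts, valid for all Borel volatilities with values in $[(2\Lambda)^{-1},2\Lambda]$.

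\medskip
\noindent(A) Let $\gamma_t$ be the centered normal density with variance $Kt$, for a suitable $K=K(\Lambda)$. Then $P_t>0$ and
\[
|(t\partial_t)^jP_t(x,y)|\le C_j\gamma_t(x-y),\qquad j\ge0,\ t>0 .
\]
Indeed, in the coordinate $y=\int_0^xdm$ the generator is $\frac12\partial_y(g^{-1}\partial_y)$. So these are the bounds of Aronson (1967) and their extension to time derivatives, for which see Davies (1997).

\medskip
\noindent(B) If the speed measures converge vaguely, then $P_t$ converges locally uniformly for each $t>0$. Indeed, the transition laws converge weakly (Stone, 1963), and the kernels are equicontinuous since $P_t$ and $\partial_y^2P_t=2\partial_tP_t/g$ are bounded by (A).

\medskip
It is convenient to rescale to unit time steps. Put
\[
n=\sqrt N,\qquad Y_k=nx_k,\qquad D_k=Y_k-Y_{k-1}.
\]
Then $Y_k$ is the value at time $k$ of the driftless diffusion with speed measure $m_n(dz)=dz/g(z/n)$. Unless stated otherwise, $P_t$ is its kernel and $E_y$ refers to $Y_0=y$. Put
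\[
\ell_k=\ell(Y_{k-1},Y_k;\cdot),\qquad H=\sum_{k=1}^N\ell_k=n\hat L(\cdot/n),\qquad
\xi=\sum_{k=1}^N(\delta_{Y_k}-\ell_km_n).
\]
Fix a bounded function $f$ with two bounded continuous derivatives such that $f(v)=1/v$ for $v\ge\kappa$. Define the signed measure
\begin{equation}\label{nu}
\nu=f(H/n)\,\xi+\nu',\qquad
\nu'=\sum_{k=1}^N\Big\{f\Big(\frac{H(Y_k)+c|D_k|}{n}\Big)-f\Big(\frac{H(Y_k)}{n}\Big)\Big\}\delta_{Y_k}.
\end{equation}
Directly from (\ref{mhat}),
\begin{equation}\label{link}
\nu(nI)=N(\hat m-m)(I)\qquad\hbox{if }\inf_I\hat L\ge\kappa .
\end{equation}
Almost surely $\xi$ and $\nu$ do not charge a given point, so fixed intervals may be taken of the form $[a,b)$.

The difficulty is that $H$ and the distribution function of $\xi$ both have the roughness of a Brownian path, and they are dependent. We bound their increments and their iterated integral, and then expand $f(H/n)$.

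\medskip
Call a sequence of signed measures $\pi_k=\pi(Y_{k-1},Y_k;\cdot)$ {\em local} if, for each $q\ge1$ and each interval $I$, the function $y\mapsto E_y[|\pi_1|(I)^q]$ is at most $C_q$ and has Lebesgue integral at most $C_q|I|$. Call it {\em centered} if $E_y\int\phi\,d\pi_1=0$ for all $y$ and all bounded Borel $\phi$.

By (A), the sequences $|D_k|^j\delta_{Y_{k-1}}$ and $|D_k|^j\delta_{Y_k}$ are local for $j=0,1$. So is $\ell_km_n$, since its total mass is at most $\Lambda D_k^2$ and $\ell_k(z)\le2|D_k|1\{|z-Y_{k-1}|\le|D_k|\}$.

\begin{lemma}\label{lm:moment}
Let $\pi_k$ be local and $|I|=h\ge1/n$. For all $p\ge1$ and $j=1,2$,
\begin{equation}\label{tv}
\Big\|\sum_{k=1}^N|\pi_k|(I)^j\Big\|_p\le Cnh .
\end{equation}
If $\pi_k$ is also centered, then
\begin{equation}\label{max}
\Big\|\max_{i\le N}\Big[\sum_{k\le i}\pi_k\Big]_I\Big\|_p\le C\sqrt{nh}.
\end{equation}
\end{lemma}
\noindent{\bf proof:} We may take $p$ to be an integer greater than 2. For a function $F\ge0$, (A) gives
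\begin{equation}\label{green}
\sup_yE_y\sum_{k=0}^NF(Y_k)\le\sup F+Cn\int F(z)dz .
\end{equation}
Expanding the $p$-th power and using the Markov property shows that the $p$-th moment of the sum is at most $p!$ times the $p$-th power of the right side. For nonnegative adapted $\Phi_k$, the Rosenthal inequality (Burkholder, 1973) states that
\[
E\Big(\sum\Phi_k\Big)^p\le CE\Big(\sum E[\Phi_k|Y_0,\ldots,Y_{k-1}]\Big)^p+C\sum E\Phi_k^p .
\]
For $\Phi_k=|\pi_k|(I)^j$ the right side is at most $C(nh)^p+Cnh$. This proves (\ref{tv}).

In the centered case, the Burkholder--Davis--Gundy inequality and (\ref{tv}) bound the $L^p$ norm of $\max_i|\sum_{k\le i}\pi_k(I')|$ by $C\sqrt{n|I'|}$ for each $I'$ of length at least $1/n$. Now apply the following chaining step. Bisect $I$ repeatedly until the pieces have length in $[1/n,2/n)$. Any subinterval is a union of at most two pieces from each generation and of parts of at most two final pieces. The maximum over generation $j$ has norm at most $C2^{j/p}\sqrt{nh2^{-j}}$, and these bounds sum to $C\sqrt{nh}$. By (\ref{tv}), the largest total variation over the final pieces has norm at most $C(nh)^{1/p}$. This proves (\ref{max}).

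\begin{lemma}\label{lm:corr}
The series
\[
\chi(y,z)=\sum_{j\ge1}\Big(P_j(y,z)-\int_{j-1}^jP_t(y,z)dt\Big)
\]
converges uniformly in $y$, $z$ and $g$, and $|\chi(y,z)|\le C(1+|y-z|)^{-3}$. The measures
\[
e_k=\delta_{Y_k}-\ell_km_n+\{\chi(Y_k,\cdot)-\chi(Y_{k-1},\cdot)\}m_n
\]
are local and centered, and their total mass is $\eta_k=1-\int\ell_k\,dm_n$.
\end{lemma}
\noindent{\bf proof:} By (A), the $j$-th term is $O(j^{-3/2})$. The error formula for the trapezoidal rule gives
\[
\chi=\tfrac12P_1-\int_0^1P_t\,dt+\tfrac12\int_1^\infty\{t\}(1-\{t\})\,\partial_t^2P_t\,dt ,
\]
where $\{t\}$ is the fractional part of $t$. With (A), this yields the bound on $\chi$, and hence locality. It also yields $\int\chi(y,\cdot)dm_n=-1/2$ for every $y$, which gives the total mass.

By the Chapman--Kolmogorov equation,
\[
E_y\chi(Y_1,z)-\chi(y,z)=-P_1(y,z)+\int_0^1P_t(y,z)dt .
\]
By the martingale property, Tanaka's formula and the occupation formula,
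\[
E_y\ell_1(z)=E_y|Y_1-z|-|y-z|=\int_0^1P_t(y,z)dt .
\]
Since $E_y\delta_{Y_1}=P_1(y,\cdot)m_n$, the sequence is centered.

\medskip
The measures $u_k=2D_k\delta_{Y_{k-1}}$ are also local and centered. Put $\cU_i=\sum_{k\le i}u_k$ and $\cE_i=\sum_{k\le i}e_k$. Summing the definitions gives, for $z\ge a$,
\begin{equation}\label{decomp}
H(z)-H(a)=\cU_N([a,z))+w(z)-w(a),\qquad |\xi-\cE_N|(\R)\le C,
\end{equation}
where $w(z)=|Y_N-z|-|Y_0-z|$ has Lipschitz constant 2. Let $\osc_I$ denote the oscillation over $I$. For $1/n\le|I|=h\le n$, lemma \ref{lm:moment} gives
\begin{equation}\label{first}
\|\osc_IH\|_p+\|[\xi]_I\|_p\le C\sqrt{nh},\qquad \||\xi|(I)\|_p\le Cnh .
\end{equation}

For $I=[a,b)$ define the iterated integral
\[
\Xi(I)=\int_I(H(z)-H(a))\,\xi(dz).
\]
Insert (\ref{decomp}), and split the double sum $\int_I\cU_N([a,z))\cE_N(dz)$ according to the order of its two time indices. This gives $\Xi=M+Q+R$, where
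\begin{eqnarray*}
M(I)&=&\sum_k\int_I\cU_{k-1}([a,z))\,e_k(dz)+2\sum_k1_I(Y_{k-1})D_k\,\cE_{k-1}((Y_{k-1},b)),\\
Q(I)&=&2\sum_k1_I(Y_{k-1})D_k\,e_k((Y_{k-1},b)),\\
R(I)&=&\int_I(w(z)-w(a))\,\xi(dz)+\int_I\cU_N([a,z))\,(\xi-\cE_N)(dz).
\end{eqnarray*}

\begin{lemma}\label{lm:second}
Let $p\ge2$ and $1/n\le h\le n$. For consecutive intervals $I_1,\ldots,I_r$ of length $h$, and for any interval $I$ of length $h$,
\[
\Big\|\sum_{j=1}^rM(I_j)\Big\|_p\le Cr^{3/4}nh,\qquad
\|R(I)\|_p\le C(h+1)\sqrt{nh},\qquad
\|\Xi(I)\|_p\le Cnh .
\]
\end{lemma}
\noindent{\bf proof:} Let $I^*$ be the union of the $I_j$, and put
\[
\Gamma=\max_{j\le r}\max_{i\le N}([\cU_i]_{I_j}+[\cE_i]_{I_j}).
\]
By (\ref{max}), $\|\Gamma\|_{2p}\le Cr^{1/(2p)}\sqrt{nh}$. The sum $\sum_jM(I_j)$ is the final value of a martingale whose $k$-th increment is at most $\Gamma\,(|e_k|(I^*)+|u_k|(I^*))$ in absolute value. The Burkholder--Davis--Gundy inequality, the Cauchy--Schwarz inequality and (\ref{tv}) bound its norm by $C\|\Gamma\|_{2p}\sqrt{nrh}$. This is the first claim.

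Integration by parts gives $|R(I)|\le2h[\xi]_I+C[\cU_N]_I$, and the second claim follows. Finally $|Q(I)|\le\sum_k|u_k|(I)|e_k|(I)$ has norm at most $Cnh$ by (\ref{tv}). Since $h+1\le2\sqrt{nh}$, the third claim follows.

\begin{lemma}\label{lm:sew}
For $I=[a,b)$ put
\[
G(I)=f(H(a)/n)\,\xi(I)+f'(H(a)/n)\,\Xi(I)/n .
\]
If $1/n\le|I|=h\le n$, then
\[
\Big\|\int_If(H/n)\,d\xi-G(I)\Big\|_p\le Ch^{3/2}n^{-1/2}.
\]
\end{lemma}
\noindent{\bf proof:} Suppose $h\ge2/n$, and let $I'$ and $I''$ be the left and right halves of $I$. Let $v$ and $v'$ be the values of $H/n$ at their left endpoints. Then
\[
\Xi(I)=\Xi(I')+\Xi(I'')+n(v'-v)\xi(I''),
\]
so that $G(I')+G(I'')-G(I)$ equals
\[
\{f(v')-f(v)-f'(v)(v'-v)\}\xi(I'')+\{f'(v')-f'(v)\}\Xi(I'')/n .
\]
By (\ref{first}), lemma \ref{lm:second} and H\"older's inequality, its norm is at most
\[
C(h/n)\sqrt{nh}+C\sqrt{h/n}\;h=2Ch^{3/2}n^{-1/2}.
\]
Bisect until the pieces have length in $[1/n,2/n)$. Generation $j$ contributes at most $C2^j(2^{-j}h)^{3/2}n^{-1/2}$, and these bounds sum to $Ch^{3/2}n^{-1/2}$.

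On a final piece $I_0$, Taylor's formula bounds the difference between the integral and $G(I_0)$ by $C(\osc_{I_0}H/n)^2|\xi|(I_0)$. This has norm at most $Cn^{-2}$. There are at most $nh$ final pieces, and $h/n\le h^{3/2}n^{-1/2}$. This completes the proof.

\medskip
\noindent{\bf proof of theorem \ref{th:rate}:}
Let $1/n\le|I|=h\le n$. By (\ref{first}) and lemmas \ref{lm:second} and \ref{lm:sew}, the norm of $\int_If(H/n)d\xi$ is at most
\[
C(\sqrt{nh}+h+h^{3/2}n^{-1/2})\le C\sqrt{nh}.
\]
Also $|\nu'|(I)\le Cn^{-1}\sum_k1_I(Y_k)|D_k|$, which has norm at most $Ch\le C\sqrt{nh}$. Hence $\|\nu(I)\|_p\le C\sqrt{nh}$. Since $f$ is bounded, $\||\nu|(I)\|_p\le Cnh$. The chaining step in the proof of lemma \ref{lm:moment} now gives
\begin{equation}\label{tight}
\|[\nu]_I\|_p\le C\sqrt{nh}.
\end{equation}
Apply this to $n$ times the interval in the theorem, and use (\ref{link}). This completes the proof.

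\medskip
In the next two lemmas $g$ is fixed, and intervals are in the original scale.

\begin{lemma}\label{lm:lln}
Let $\Phi_N$ be functions such that $E_y\Phi_N(Y_0,Y_1)^2$ is bounded uniformly in $y$ and $N$. Suppose that $\phi_N(x)=E_{nx}\Phi_N(Y_0,Y_1)$ converges to $\phi(x)$ for almost every $x$. Then, for $t\le1$,
\[
\frac1N\sum_{k\le Nt}\Phi_N(Y_{k-1},Y_k)\to\int_0^t\phi(X_s)ds\qquad\hbox{in }L^1 .
\]
\end{lemma}
\noindent{\bf proof:} Replacing each term by its conditional mean $\phi_N(x_{k-1})$ causes an error $O(N^{-1/2})$ in $L^2$. By (A), the average of the laws of $x_1,\ldots,x_N$ and the average of the laws of $X_s$, $s\le1$, have densities bounded by one integrable function that does not depend on $N$. So we may replace $\phi_N$ by $\phi$, and then $\phi$ by a bounded continuous approximation. For continuous $\phi$ the sums are Riemann sums. This completes the proof.

\medskip
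The limits $\phi(x)$ are found as follows. At a Lebesgue point $x$ of $g$, the function $z\mapsto1/g(x+z/n)$ converges to the constant $1/g(x)$ locally in $L^1$. By (B) and lemma \ref{lm:corr}, the kernels $P_t$ and $\chi$, recentered at $nx$, converge to those of Brownian motion with variance $g(x)$. Fact (A) and the bound on $\chi$ give domination. Hence the conditional means below may be computed for this Brownian motion. There $D_1=\sigma(x)Z$ and $\eta_1=1-Z^2$, with $Z$ standard normal. Define
\[
S_N(\psi)=\frac1{2n}\sum_{k=1}^N\psi(x_{k-1})\eta_k .
\]

\begin{lemma}\label{lm:limits}
Let $I$ be a bounded interval.

(i) $\hat L\to L$ locally uniformly in probability.

(ii) $S_N(\psi)\to\int\psi\sqrt{L/(2g)}\,dW$ stably, jointly for finitely many bounded Borel functions $\psi$.

(iii) $\xi(nI)/n-2S_N(1_I)\to0$ in probability.

(iv) In probability,
\[
\frac1N\sum_k1_I(x_k)|D_k|\to\sqrt{\frac2\pi}\int_I\sigma L\,dm,\qquad
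\frac{Q(nI)}N\to-c_*\sqrt{\frac2\pi}\int_I\sigma L\,dm .
\]
\end{lemma}
\noindent{\bf proof:} (i) For fixed $z$, the sum $\sum_k\sgn(x_{k-1}-z)(x_k-x_{k-1})$ converges in $L^2$ to $\int_0^1\sgn(X_t-z)dX_t$. So $\hat L(z)\to L(z)$. By (\ref{first}), $E(\osc_I\hat L)^4\le C|I|^2$ for $\Delta\le|I|\le1$, which gives local uniformity.

(ii) The $\eta_k$ are martingale differences with bounded conditional moments of all orders. We have $E(1-Z^2)^2=2$ and $E[Z(1-Z^2)]=0$. By lemma \ref{lm:lln}, the predictable covariation up to time $t$ of the sums for $\psi$ and $\tilde\psi$ converges to $\frac12\int_0^t\psi\tilde\psi(X_s)ds$, and their predictable covariations with $X$ converge to zero. By uniqueness in law, every martingale of the filtration of $X$ is a stochastic integral with respect to $X$. These are the hypotheses of the stable central limit theorem, Theorem IX.7.28 of Jacod and Shiryaev (2003). The limit is conditionally centered Gaussian, and by (\ref{occ}) its covariance is $\frac12\int\psi\tilde\psi L\,dm$.

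(iii) The variables $e_k(nI)-1_I(x_{k-1})\eta_k$ are martingale differences. Their conditional variance given $x_{k-1}=x$ is bounded, and it tends to zero unless $x$ is an endpoint of $I$. So their sum is $o(n)$ in $L^2$ by lemma \ref{lm:lln}. Now use (\ref{decomp}).

(iv) The first limit follows from lemma \ref{lm:lln}, (\ref{occ}) and $E|Z|=\sqrt{2/\pi}$. For the second, let $\chi_0(z-y)$ be the kernel $\chi$ of standard Brownian motion. The function $\chi_0$ is even. At a Lebesgue point $x$ inside $I$, the conditional mean of a term of $Q(nI)$ converges to
\[
2\sigma(x)\,E\Big[Z\Big(1\{Z>0\}-Z_+^2+\int_0^Z\chi_0(z)dz\Big)\Big].
\]
We have $EZ_+=1/\sqrt{2\pi}$ and $EZ_+^3=2/\sqrt{2\pi}$. Gaussian integration by parts and the series for $\chi$ give
\[
E\Big[Z\int_0^Z\chi_0\Big]=E\chi_0(Z)
=\frac1{\sqrt{2\pi}}\sum_{j\ge2}\Big(j^{-1/2}-\int_{j-1}^jt^{-1/2}dt\Big)
=\frac{\zeta(1/2)+1}{\sqrt{2\pi}},
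\]
because $\sum_{j\le r}j^{-1/2}-2\sqrt r\to\zeta(1/2)$. So the limit of the conditional mean is $\sigma(x)\sqrt{2/\pi}\,\zeta(1/2)$. Lemma \ref{lm:lln} and (\ref{occ}) complete the proof.

\medskip
\noindent{\bf proof of theorem \ref{th:clt}:}
Fix an interval $I$ and divide it into $r^2$ intervals $I_j$ of length $\epsilon=|I|/r^2\le1/r$, with left endpoints $a_j$. Constants may now depend on $|I|$. By lemma \ref{lm:sew} with $h=\epsilon n$, for large $N$,
\begin{equation}\label{expand}
\frac1n\int_{nI}f(H/n)d\xi=\sum_jf(\hat L(a_j))\frac{\xi(nI_j)}n+\sum_jf'(\hat L(a_j))\frac{\Xi(nI_j)}N
\end{equation}
up to an error of $L^1$ norm at most $C\sqrt\epsilon$.

Write $\Xi=M+Q+R$ in the last sum. By lemma \ref{lm:second}, the part with $R$ has $L^1$ norm at most $C\sqrt\epsilon$ for large $N$. For the part with $M$, form $r$ groups of $r$ consecutive intervals, and in each group replace the weights $f'(\hat L(a_j))$ by the first one. By (\ref{first}), this changes each weight by at most $C\sqrt{r\epsilon}$ in $L^2$. Since $\|M(nI_j)/N\|_2\le C\epsilon$, it changes the sum by at most $C\sqrt{r\epsilon}$ in $L^1$. After the replacement, lemma \ref{lm:second} bounds the $L^1$ norm of the sum by $Cr\cdot r^{3/4}\epsilon\le Cr^{-1/4}$. All these bounds vanish as $r\to\infty$.

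Apply lemma \ref{lm:limits} to the remaining terms of (\ref{expand}) as $N\to\infty$, and then let $r\to\infty$. Since $L$ is continuous, the left side converges stably to
\[
\int_If(L)\sqrt{2L/g}\,dW-c_*\sqrt{2/\pi}\int_If'(L)\sigma L\,dm .
\]
Next, Taylor's formula gives
\[
\frac{\nu'(nI)}n=\frac cN\sum_k1_I(x_k)f'(\hat L(x_k))|D_k|+O_P(1/n).
\]
By parts (i) and (iv) of lemma \ref{lm:limits}, and approximation of $f'(L)$ by step functions, this converges in probability to $c\sqrt{2/\pi}\int_If'(L)\sigma L\,dm$.

The argument applies jointly to finitely many intervals and sums $S_N(\psi)$. By (\ref{tight}), $E([\nu]_{nI}/n)^4\le C|I|^2$ for $\Delta\le|I|\le1$. So the processes $x\mapsto\nu(n[a,x])/n$ are tight, with continuous limits. On $\{\min_JL>\kappa\}$ we have $f(L)=1/L$ and $f'(L)=-1/L^2$ on $J$, and (\ref{link}) applies outside an event of vanishing probability. This gives (\ref{limit}) on that event. Letting $\kappa\downarrow0$ completes the proof.

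\begin{lemma}\label{lm:pert}
In the rescaled model, let $|\psi|\le1$ and $|\theta|\le1/2$. Let $P^\theta_t$ be the kernel for the speed measure $(1+\theta\psi)m_n$, and let $q_\theta(y,z)=P_1^\theta(y,z)(1+\theta\psi(z))$ be the one-step density with respect to $m_n$. Put
\[
b(y,z)=\gamma_1(y-z)|\psi(z)|+\int_0^1\!\!\int\gamma_s(y-v)|\psi(v)|\gamma_{1-s}(v-z)\,dv\,ds .
\]
Then the first two derivatives in $\theta$ of $P_1^\theta$ and of $q_\theta$ are at most $Cb$ in absolute value, and $(\partial_\theta\sqrt{q_\theta})^2\le Cb$ for $|\theta|\le1/4$. Moreover $b(y,z)\le2\gamma_1(y-z)$ and $\iint b=2\int|\psi|$.
\end{lemma}
\noindent{\bf proof:} For kernels $F$ and $F'$ that satisfy the upper bounds in (A), define
\[
(F\circ F')_t(y,z)=\partial_t\int_0^t\!\!\int F_s(y,v)F'_{t-s}(v,z)\psi(v)\,m_n(dv)\,ds .
\]
A change of variable turns this into
\[
\int_0^1(1+t\partial_t)\int F_{ts}(y,v)F'_{t(1-s)}(v,z)\psi(v)\,m_n(dv)\,ds .
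\]
Since $\gamma_{ts}*\gamma_{t(1-s)}=\gamma_t$, the kernel $F\circ F'$ again satisfies the upper bounds in (A). At $t=1$ it is at most $Cb$ in absolute value.

The Laplace transform of $P^\theta$ at $\lambda>0$ is the reproducing kernel of the form $\frac12\int(\phi')^2dz+\lambda\int\phi^2(1+\theta\psi)dm_n$. The resolvent identity for two such forms, after inversion of the transform, reads
\[
P^{\theta'}-P^\theta=-(\theta'-\theta)\,P^\theta\circ P^{\theta'} .
\]
Hence $\partial_\theta P=-P\circ P$ and $\partial_\theta^2P=(P\circ P)\circ P+P\circ(P\circ P)$. This gives the bounds on the derivatives.

For the square root we use Glaeser's argument. Suppose $q>0$ and $|q'|,|q''|\le\bar b$ on $[-1/2,1/2]$. From a point of $[-1/4,1/4]$, move against the slope by $|q'|/(4\bar b)$. Taylor's formula gives $0\le q-q'^2/(4\bar b)+q'^2/(32\bar b)$, so $q'^2\le5\bar bq$. The last two claims of the lemma are immediate.

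\medskip
\noindent{\bf proof of theorem \ref{th:lamn}:}
Apply lemma \ref{lm:pert} to $\psi(\cdot/n)$. A bound on $\psi$ other than 1 only changes the constants and the range of $\theta$. Put
\[
r_k=\sqrt{q_{1/n}/q_0}\,(Y_{k-1},Y_k)-1,\qquad \tilde r_k=\frac{\psi(x_{k-1})\eta_k}{4n}.
\]
Let $x$ be a Lebesgue point of both $g$ and $\psi$. By (B), $P_1^\theta(nx,nx+z)$ converges for each small $\theta$ to the Brownian kernel with variance $g(x)/(1+\theta\psi(x))$. The second derivatives in $\theta$ are bounded, so the first derivatives converge too, uniformly in $\theta$. The score of the limiting family at $\theta=0$ is $\psi(x)(1-Z^2)/2$. Lemma \ref{lm:pert} allows dominated convergence, so
\[
N\,E[(r_k-\tilde r_k)^2\,|\,x_{k-1}=x]
\]
is bounded and tends to zero for almost every $x$. As in lemma \ref{lm:lln}, this gives $E\sum(r_k-\tilde r_k)^2\to0$.

It follows that $\max_k|r_k|\to0$ in probability. It also follows, by lemma \ref{lm:lln} applied to $\tilde r_k^2$, that $\sum r_k^2$ and $\sum E[r_k^2|x_{k-1}]$ both converge to $\cI(\psi)/4$. Since $(1+r_k)^2$ has conditional mean one, $2E[r_k|x_{k-1}]=-E[r_k^2|x_{k-1}]$. Therefore
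\begin{eqnarray*}
2\sum\log(1+r_k)&=&2\sum(r_k-E[r_k|x_{k-1}])-\sum E[r_k^2|x_{k-1}]-\sum r_k^2+o_P(1)\\
&=&S_N(\psi)-\tfrac12\cI(\psi)+o_P(1).
\end{eqnarray*}
The joint convergence was shown in the proof of theorem \ref{th:clt}. This completes the proof.

\medskip
\noindent{\bf proof of theorem \ref{th:forecast}:}
We work in the original scale and on the event $\Omega(x)$. Let $F$ be the distribution function of $\hat m-m$, normalized by $F(x)=0$, and put
\[
F^*=\sup_{|z-x|\le\kappa}\frac{|F(z)|}{\sqrt t\,(1+|z-x|/\sqrt t)^{3/4}} .
\]
Apply theorem \ref{th:rate} to the intervals with center $x$ and radius $\min(2^j\sqrt t,\kappa)$, $j\ge0$. For every $p$ this gives
\begin{equation}\label{Fstar}
\|F^*1_{\Omega(x)}\|_p\le C\sum_{j\ge0}2^{-3j/4}2^{j/2}(N\sqrt t)^{-1/2}\le C(N\sqrt t)^{-1/2}\le C .
\end{equation}

Now fix the data, and write $\|\cdot\|'_q$ for norms and $\Pr'$ for probabilities over $\beta$. Let $\rho$ be the exit time of $\beta$ from $(x-\kappa,x+\kappa)$. Since $\hat L$ vanishes outside the range of the sample, $\rho\le\hat\rho$. Put $T=\hat\tau_t\wedge\rho$. The It\^o--Tanaka formula gives
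\[
\hat A_T-A_T=2\int_x^{\beta_T}F(z)dz-2\int_0^TF(\beta_u)d\beta_u .
\]
Let $\beta^*=1+\sup_{u\le T}|\beta_u-x|/\sqrt t$. The first integral is at most $tF^*(\beta^*)^{7/4}$ in absolute value. The square root of the quadratic variation of the second is at most $tF^*(\beta^*)^{3/4}(T/t)^{1/2}$. By the Burkholder--Davis--Gundy inequality, $\|\beta^*\|'_{2q}\le C(\|1+T/t\|'_q)^{1/2}$ for $q\ge1$. Using that inequality again, together with H\"older's, we get
\begin{equation}\label{clock}
\|\hat A_T-A_T\|'_q\le CtF^*\,(\|1+T/t\|'_q)^{7/8}.
\end{equation}
We have $\hat A_T\le t$, and $A$ increases at rate at least $1/\Lambda$. So $T\le\Lambda(t+|\hat A_T-A_T|)$. All moments of $T\le\rho$ are finite, and (\ref{clock}) yields
\begin{equation}\label{Tbound}
\|1+T/t\|'_q\le C(1+F^*)^8 .
\end{equation}

On $\{\hat\tau_t<\rho\}$ we have $\hat A_T=t=A_{\tau_t}$, and therefore $|\hat\tau_t-\tau_t|\le\Lambda|\hat A_T-A_T|$. On the complement $T=\rho$. As $1/\rho$ has moments of all orders, (\ref{Tbound}) gives
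\[
{\Pr}'(T=\rho)\le E'(T/\rho)^{2q}\le Ct^{2q}(1+F^*)^{16q}.
\]
On this event we use $|\hat\tau_t-\tau_t|\le\hat\rho+\Lambda t$ and $\|\hat\rho\|'_2\le CR_0^2$, where $R_0=\max x_k-\min x_k$. Altogether,
\begin{equation}\label{dbound}
d_t(x)\le CF^*(1+F^*)^7+C(1+R_0^2)\,t^{q-1}(1+F^*)^{8q}.
\end{equation}
The moments of $R_0$ are bounded uniformly over $\Theta$. Choose $q$ with $\alpha(q-1)\ge1/2$, so that $t^{q-1}\le N^{-1/2}\le(N\sqrt t)^{-1/2}$. Then (\ref{Fstar}) and (\ref{dbound}) complete the proof.

\medskip
\noindent{\bf proof of theorem \ref{th:filter}:}
First, $L(X_1)>0$ almost surely. Indeed, over any time interval the local time at the starting point is almost surely positive. By reversibility with respect to $m$, so is the local time at the final point, for almost every starting point. Apply this on $[1/2,1]$, noting that $X_{1/2}$ has a density.

By lemma \ref{lm:limits}(i), for small $\kappa$ and large $N$, the event that $|X_1-x_0|\le1/\kappa$ and $\hat L\ge\kappa$ on $[X_1-2\kappa,X_1+2\kappa]$ has probability as close to one as we wish. There are $O(N^2)$ intervals $I$ of length at most 1 which have endpoints in $\Delta{\mathbb Z}$ and lie within distance $2/\kappa$ of $x_0$. By theorem \ref{th:rate} with $p$ large, the maximum over these intervals of
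\[
1\{\inf_I\hat L\ge\kappa\}\,[\hat m-m]_I\,(N/|I|)^{1/2}
\]
is $O_P(N^\epsilon)$. So for $x=X_1$ and $t=\Delta$ we have $F^*=O_P(N^{-1/4+\epsilon})$ on the event above. Inequality (\ref{dbound}) holds for fixed data, hence also at this random $x$. This gives the first claim.

By (A), $V_\Delta(x)\to g(x)$ at each Lebesgue point of $g$. Since $X_1$ has a density, the second claim follows.

\medskip
\noindent{\bf proof of theorem \ref{th:lower}:}
Take $\kappa$ so small that the local time at time $1/\Lambda$ of a standard Brownian motion started at $x_0$ exceeds $\kappa$ throughout $[x-\kappa,x+\kappa]$ with positive probability. By lemma \ref{lm:limits}(i), there is then $\pi_0>0$ such that, for each constant $g$ in $[\Lambda^{-1},\Lambda]$, $\Pr(\Omega(x))\ge\pi_0$ for large $N$. Note that $\Omega(x)$ is determined by the observations.

(i) Let $I=[x-h,x+h]$ and $\theta=c_1(Nh)^{-1/2}$, with $c_1$ small. Compare $g_0=1$ with $g_1=1/(1+\theta1_I)$. By lemma \ref{lm:pert} with $\psi=1_{nI}$ and by (\ref{green}), the expected sum of the squared Hellinger distances between the one-step transition laws is at most $C\theta^2(1+Nh)\le Cc_1^2$. The total variation distance between the laws of the two samples is at most a universal constant times the square root of this expectation; see Theorem V.4.21 of Jacod and Shiryaev (2003). So it is less than $\pi_0/2$ if $c_1$ is small.

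Consequently, under one of the two laws, with probability at least $\pi_0/4$ the event $\Omega(x)$ occurs and the error of $\hat\vartheta$ is at least half the distance between the two targets. For $m(I)$ this distance is $2\theta h$. For $V_t(x)$ with $t=h^2$, Chebyshev's inequality shows that under $g_1$ the process started at $x$ is in $I$ at time $s$ with probability at least $1-s/t$. So the distance is at least $\theta/(2+2\theta)$. This proves (i).

(ii) Sufficiency follows from theorem \ref{th:rate}. Conversely, suppose that $v\mapsto\varphi(1/v)$ is not affine. By continuity there are $v_1,v_2\in[\Lambda^{-1},\Lambda]$, with midpoint $\bar v$, such that
\[
\varphi(1/v_1)+\varphi(1/v_2)\ne2\varphi(1/\bar v).
\]
Divide $[x-\kappa,x+\kappa]$ into $r$ equal cells. On the two halves of each cell, give $1/g$ the values $v_1$ and $v_2$ in random order, independently over the cells. Put $1/g=\bar v$ elsewhere. All these functions give the target the same value, which does not depend on $r$ and differs from its value for the constant $1/g=\bar v$.

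In the original scale, the sample has the Lebesgue density
\[
\prod_{k=1}^NP_\Delta(x_{k-1},x_k)\ \prod_{k=1}^N\frac1{g(x_k)} .
\]
Let $r\to\infty$ with $N$ fixed. By (B), the first product converges to that of the constant model, uniformly over the random choices. The second product has mean $\bar v^N$ once no two of the $x_k$ share a cell. By Scheff\'e's lemma, the mixture of the laws converges in total variation to the law of the constant model. So for each large $N$ and each estimator, there is a model in $\Theta$ under which, with probability at least $\pi_0/4$, $\Omega(x)$ occurs and the error is at least half the gap between the two values of the target. This completes the proof.

\section*{References}
\begin{description}
\item{}
Aalen, O. (1978).
Nonparametric inference for a family of counting processes.
{\em Annals of Statistics} {\bf 6}, 701-726.

\item{}
A\"{\i}t-Sahalia, Y. (1996).
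Nonparametric pricing of interest rate derivative securities.
{\em Econometrica} {\bf 64}, 527-560.

\item{}
Aronson, D. G. (1967).
Bounds for the fundamental solution of a parabolic equation.
{\em Bulletin of the American Mathematical Society} {\bf 73}, 890-896.

\item{}
Bandi, F. M. and Phillips, P. C. B. (2003).
Fully nonparametric estimation of scalar diffusion models.
{\em Econometrica} {\bf 71}, 241-283.

\item{}
Broadie, M., Glasserman, P. and Kou, S. (1997).
A continuity correction for discrete barrier options.
{\em Mathematical Finance} {\bf 7}, 325-349.

\item{}
Brutsche, J. and Rohde, A. (2025).
The level of self-organized criticality in oscillating Brownian motion: $n$-consistency and stable Poisson-type convergence of the MLE.
Preprint.

\item{}
Burkholder, D. L. (1973).
Distribution function inequalities for martingales.
{\em Annals of Probability} {\bf 1}, 19-42.

\item{}
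Chorowski, J. (2018).
Nonparametric volatility estimation in scalar diffusions: Optimality across observation frequencies.
{\em Bernoulli} {\bf 24}, 2934-2990.

\item{}
Davies, E. B. (1997).
Non-Gaussian aspects of heat kernel behaviour.
{\em Journal of the London Mathematical Society} {\bf 55}, 105-125.

\item{}
Deuschel, J.-D., Orenshtein, T. and Perkowski, N. (2021).
Additive functionals as rough paths.
{\em Annals of Probability} {\bf 49}, 1450-1479.

\item{}
Ella-Mintsa, E. M. (2025).
Minimax rates of convergence for the nonparametric estimation of the diffusion coefficient from time-homogeneous SDE paths.
arXiv:2501.15933.

\item{}
Fan, J. and Zhang, C. (2003).
A reexamination of diffusion estimators with applications to financial model validation.
{\em Journal of the American Statistical Association} {\bf 98}, 118-134.

\item{}
Florens-Zmirou, D. (1993).
On estimating the diffusion coefficient from discrete observations.
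{\em Journal of Applied Probability} {\bf 30}, 790-804.

\item{}
Gobet, E. (2001).
Local asymptotic mixed normality property for elliptic diffusion: a Malliavin calculus approach.
{\em Bernoulli} {\bf 7}, 899-912.

\item{}
Gobet, E., Hoffmann, M. and Rei\ss, M. (2004).
Nonparametric estimation of scalar diffusions based on low frequency data.
{\em Annals of Statistics} {\bf 32}, 2223-2253.

\item{}
Gordin, M. I. and Lif\v{s}ic, B. A. (1978).
The central limit theorem for stationary Markov processes.
{\em Soviet Mathematics Doklady} {\bf 19}, 392-394.

\item{}
Gubinelli, M. (2004).
Controlling rough paths.
{\em Journal of Functional Analysis} {\bf 216}, 86-140.

\item{}
Hoffmann, M. (1999).
$L_p$ estimation of the diffusion coefficient.
{\em Bernoulli} {\bf 5}, 447-481.

\item{}
Jacod, J. (1998).
Rates of convergence to the local time of a diffusion.
{\em Annales de l'Institut Henri Poincar\'e, Probabilit\'es et Statistiques} {\bf 34}, 505-544.

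\item{}
Jacod, J. (2000).
Non-parametric kernel estimation of the coefficient of a diffusion.
{\em Scandinavian Journal of Statistics} {\bf 27}, 83-96.

\item{}
Jacod, J. and Shiryaev, A. N. (2003).
{\em Limit Theorems for Stochastic Processes: 2nd ed}.
Springer: Berlin.

\item{}
Jeganathan, P. (1982).
On the asymptotic theory of estimation when the limit of the log-likelihood ratios is mixed normal.
{\em Sankhy\=a} A {\bf 44}, 173-212.

\item{}
Karatzas, I. and Shreve, S. E. (1991).
{\em Brownian Motion and Stochastic Calculus: 2nd ed}.
Springer: New York.

\item{}
Lejay, A. and Pigato, P. (2018).
Statistical estimation of the oscillating Brownian motion.
{\em Bernoulli} {\bf 24}, 3568-3602.

\item{}
Lyons, T. J. (1998).
Differential equations driven by rough signals.
{\em Revista Matem\'atica Iberoamericana} {\bf 14}, 215-310.

\item{}
Perkowski, N. and Pr\"omel, D. J. (2015).
Local times for typical price paths and pathwise Tanaka formulas.
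{\em Electronic Journal of Probability} {\bf 20}, no. 46.

\item{}
Shoji, I. (2006).
Semiparametric estimation of volatility functions of diffusion processes from discretely observed data.
arXiv preprint, May 2006.

\item{}
Stone, C. (1963).
Limit theorems for random walks, birth and death processes, and diffusion processes.
{\em Illinois Journal of Mathematics} {\bf 7}, 638-660.

\item{}
van der Vaart, A. and van Zanten, H. (2005).
Donsker theorems for diffusions: Necessary and sufficient conditions.
{\em Annals of Probability} {\bf 33}, 1422-1451.

\end{description}

\end{document}
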